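# When Continuous Solution Branches of Nonlinear Model Predictive Control Are Globally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural approximations of nonlinear model predictive control are trained on the output of local solvers, whereas the stability proofs they invoke concern global minimizers. We ask whether it suffices that the solver follows one continuous branch of solutions. In general it does not: a constant branch of nondegenerate local minimizers can fail to stabilize. We then consider invertible dynamics, a compact convex input set, and a strongly convex input cost, under a twist condition that is automatic for additive inputs. With soft state and terminal constraints, a branch that is continuous near an explicit compact set around a state is globally optimal at that state, and no other local minimizer exists there. This holds for stationary points when the costs are smooth. It also holds for strict local minimizers under locally Lipschitz state costs, including exact penalties, if the input is scalar, or additive with box bounds and separable cost. The constant in the twist condition is optimal. For additive inputs and smooth costs, a hard convex terminal constraint with locally bounded multiplier is admissible, but hard state constraints are not. For smooth soft-constrained problems, we also bound the distance between a network and the globally optimal law from finitely many local solutions, without a Lipschitz constant of that law.

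## 1 Introduction

Model predictive control (MPC) determines each input from a finite-horizon optimal control problem. The usual stability argument compares the new solution with a shifted copy of the previous one, and this comparison uses global optimality. An online implementation can avoid the requirement by accepting only solutions that improve on the shifted sequence [1]. An explicit approximation of the feedback law has no such memory, since its training data come from separate runs of a local solver.

Certified approximations commonly treat the approximation error as a disturbance of a robust MPC [2]. The error is then bounded statistically [3], through kernel norms [4], or through Lipschitz constants and data coverage. Alsmeier, Pfefferkorn, and Findeisen [5] follow the last route. For nonconvex problems, they fix a solution branch and remark in a footnote that it need not be globally optimal. This suggests a question: *what does it imply if local solutions fit together continuously as the initial state varies?*

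Several earlier results relate continuity to optimality. In the calculus of variations, Weierstrass's sufficiency theorem requires a field of extremals at all times together with a global excess inequality [6]. Amir [7] characterizes globally optimal paths of a scalar nonconvex growth model through monotonicity of the paths and continuity and monotonicity of the value. The Bunt–Motzkin theorem, which has a fixed-point proof, states that unique nearest points force a closed Euclidean set to be convex [8]. Our treatment of terminal constraints borrows the idea of a connected equilibrium manifold from Balasko [9].

In optimal control, Kim et al. [10] relate local minimizers to locally optimal dynamic programming policies, and Abhijeet et al. [11] show that time discretization can create spurious minimizers. Wang, Margellos, and Cannon [12] bound the global suboptimality of approximate MPC in a probabilistic sense, using branch-and-bound and scenario optimization. We are not aware of a published result that derives global optimality in MPC from continuity of an arbitrary local branch in the initial state.

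We prove such results for invertible dynamics and strongly convex input costs under a twist condition (Assumptions 1 and 2). Nothing is assumed about the globally optimal law. The contributions are as follows.

1. Under soft constraints, a continuous branch on a sufficiently large domain is the only local minimizer (Theorem 6). Smooth costs allow any number of inputs. Nonsmooth exact penalties, and thereby active state constraints, are covered for scalar inputs and for additive inputs with box bounds and separable cost.
2. For additive inputs, smooth costs, and a hard convex terminal constraint with locally bounded multiplier, continuity on the feasible set suffices (Theorem 8).
3. For costs with Lipschitz gradients, agreement of neighboring solver outputs bounds the error relative to the global law (Theorem 9). With terminal ingredients and small disturbances, this gives deterministic closed-loop guarantees (Theorem 10).
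4. Counterexamples show that the remark in [5] fails in general, that the twist constant is optimal, and that hard state constraints invalidate the conclusion of Theorem 8.

Section 2 sets up the problem, Section 3 contains the results and a certification procedure, and Section 4 gives the counterexamples. Section 5 concludes.

## 2 Robust MPC and Its Solution Branches

We first describe the optimal control problem and then state the structural condition on the input. Norms are Euclidean, and $\mathbb B(s)$ is the closed ball of radius $s$ about the origin.

### 2.1 System Description and Optimal Control Problem

Consider $x_{k+1}=f(x_k,u_k)$ with $x_k\in\mathbb R^{n_x}$ and $u_k\in U\subset\mathbb R^{n_u}$, where $U$ is the tightened input set. For $\mathbf u\in U^N$, let $x_k=\psi_k(x,\mathbf u)$ be the state reached from $x_0=x$ after $k$ steps. We study

$$
V(x)=\min_{\mathbf u\in U^N}J(x,\mathbf u),\qquad J(x,\mathbf u)=\sum_{k=0}^{N-1}\big(q_k(x_k)+r(u_k)\big)+q_N(x_N). \tag{1}
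$$

We write $J_k(y,\mathbf w)$ for the cost from stage $k$ onward, starting at $y$ with inputs $\mathbf w\in U^{N-k}$.

The robust MPC of [2,5] with stage cost $q(x)+r(u)$ and terminal cost $V_{\rm T}$ also imposes tightened constraints $x_k\in X_k$ for $k<N$ and $x_N\in X_{\rm T}=\{V_{\rm T}\le\alpha_v\}$. We call this the *hard problem*. Its soft version is (1) with

$$
q_k=q+\rho\,\pi_k\quad(k<N),\qquad q_N=V_{\rm T}+\rho\,\pi_N, \tag{2}
$$

where $\rho>0$ and each penalty $\pi_k\ge0$ vanishes exactly on the corresponding constraint set.

**Assumption 1.** The map $f$ is $C^1$, and $f(\cdot,u)$ is a diffeomorphism of $\mathbb R^{n_x}$ for every $u\in U$. The set $U$ is nonempty, compact, and convex. The functions $q_k$ are locally Lipschitz. The function $r$ is $C^1$, and there is $\sigma>0$ with $(\nabla r(u)-\nabla r(v))^\top(u-v)\ge\sigma\|u-v\|^2$ on $U$.

The state costs need not be convex. We denote the inverse of $f(\cdot,u)$ by $h(\cdot,u)$, which is jointly continuous by the implicit function theorem.

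Let $R_k(S)$ be the set of states reachable from $S$ in $k$ steps with inputs in $U$. It is open if $S$ is open. Let $\operatorname{Pre}_k(S)$ be the set of states from which $S$ is reachable in $k$ steps. The compact set

$$
C(x)=\operatorname{Pre}_N\big(R_N(\{x\})\big)
$$

consists of the initial states whose trajectories can meet a trajectory from $x$ within the horizon.

### 2.2 The Twist Condition

We express the derivatives of $f$ as functions of the *successor* state:

$$
A(y,u)=\partial_xf(h(y,u),u),\qquad G(y,u)=\partial_uf(h(y,u),u).
$$

Let $\Omega$ be an open set of initial states.

**Assumption 2.** There are $\gamma\ge0$ and $P\in[0,\infty]$ such that, for $k=1,\dots,N$,

- (i) $\|G(y,u)-G(y,v)\|\le\gamma\|u-v\|$ for $y\in R_k(\Omega)$ and $u,v\in U$;
- (ii) every $J_k(\cdot,\mathbf w)$ is $P$-Lipschitz on each ball contained in $R_k(\Omega)$;
- (iii) $\beta:=\sigma-\gamma P>0$, with the convention $0\cdot\infty=0$.

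For additive inputs, $f(x,u)=a(x)+Bu$, we have $\gamma=0$, so the assumption holds for all state costs and horizons. The drone model in [5] has this form, and it is invertible once its cubic drag is continued linearly beyond $200\,\mathrm{m/s}$.

For a Runge–Kutta discretization of a smooth control-affine plant with step $T_s$, we have $\partial_uf=T_sg(x)+O(T_s^2)$ in $C^1$ and $\partial_uh=O(T_s)$ on bounded sets. Hence $\gamma=O(T_s^2)$. If the stage costs carry the factor $T_s$ and $P$ stays bounded, condition (iii) holds for sufficiently fast sampling.

**Definition 3.** A *branch* on a set $S$ is a continuous map $\mathbf u^{\rm b}:S\to U^N$. For $C^1$ costs, a pair $(x,\mathbf u)$ is *stationary* if $\nabla_{\mathbf u}J(x,\mathbf u)^\top(\mathbf v-\mathbf u)\ge0$ for all $\mathbf v\in U^N$.

Continuity here concerns the entire input sequence. Local minimizers are always understood relative to $U^N$.

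## 3 Certified Global Optimality of the MPC Feedback Law

We begin with two lemmas and then prove global optimality under soft constraints and under a hard terminal constraint. Afterwards, we pass to finite datasets and to the closed loop.

### 3.1 Coverage of the Predicted States

The first lemma shows that the trajectories of a branch cannot avoid a state.

**Lemma 4** (Coverage). *Suppose Assumption 1 holds. Let $1\le k\le N$, and let $\mathbf w$ be a branch on $\operatorname{Pre}_k(\{y\})$. Then $\psi_k(x,\mathbf w(x))=y$ for some $x$ in this set.*

**Proof.** For $\mathbf v\in U^k$, let $H(\mathbf v)$ be the unique initial state that $\mathbf v$ steers to $y$. The map sending $\mathbf v$ to the first $k$ entries of $\mathbf w(H(\mathbf v))$ is a continuous self-map of $U^k$. By Brouwer's theorem, it has a fixed point $\mathbf v$. Take $x=H(\mathbf v)$. ∎

For $C^1$ costs, define the costates by

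$$
p_N=\nabla q_N(x_N),\qquad p_k=\nabla q_k(x_k)+A(x_{k+1},u_k)^\top p_{k+1}. \tag{3}
$$

Then $p_k$ is the gradient of $J_k$ in the state, and stationarity reads

$$
\big(\nabla r(u_k)+G(x_{k+1},u_k)^\top p_{k+1}\big)^\top(v-u_k)\ge0\qquad(v\in U,\ k<N). \tag{4}
$$

Solving such conditions backward is standard and has been used to generate training data [13].

**Lemma 5** (Backward uniqueness). *Suppose Assumptions 1 and 2 hold and $q_k\in C^1$ for all $k$. Two stationary pairs with initial states in $\Omega$ and the same terminal state coincide.*

**Proof.** Mark the second pair by primes. Test (4) for each pair with the input of the other and add the inequalities. Strong convexity, Assumption 2(i), and $\|p_{k+1}\|\le P$ give

$$
\beta\|u_k-u_k'\|\le\big\|G(x_{k+1},u_k')^\top p_{k+1}-G(x_{k+1}',u_k')^\top p_{k+1}'\big\|. \tag{5}
$$

Thus, if states and costates agree at stage $k+1$, then $u_k=u_k'$. It follows that $x_k=h(x_{k+1},u_k)=x_k'$ and $p_k=p_k'$. Backward induction from stage $N$ completes the proof. ∎

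### 3.2 Global Optimality under Soft Constraints

**Theorem 6** (Continuity implies global optimality). *Suppose Assumptions 1 and 2 hold. Let $\mathbf u^{\rm b}$ be a branch on $\Omega$, and let $C(\bar x)\subset\Omega$.*

- *(a) Suppose that $n_u=1$, or that $f(x,u)=a(x)+Bu$, $U$ is a box, and $r$ is a sum of functions of single input components. If $\mathbf u^{\rm b}(x)$ is a strict local minimizer of $J(x,\cdot)$ for every $x\in\Omega$, then $\mathbf u^{\rm b}(\bar x)$ is the only local minimizer of $J(\bar x,\cdot)$.*
- *(b) Suppose that all $q_k$ are $C^1$. If $(x,\mathbf u^{\rm b}(x))$ is stationary for every $x\in\Omega$, then $\mathbf u^{\rm b}(\bar x)$ is the only stationary point of $J(\bar x,\cdot)$.*

*In both cases, $\mathbf u^{\rm b}(\bar x)$ is the unique global minimizer.*

**Proof.** For (b), let $(\bar x,\mathbf u)$ be stationary with terminal state $z$. Since $\operatorname{Pre}_N(\{z\})\subset\Omega$, Lemma 4 gives a branch trajectory ending at $z$. By Lemma 5, it is the trajectory of $(\bar x,\mathbf u)$.

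For nonsmooth costs, the terminal state no longer determines the trajectory. We therefore prove (a) by applying Lemma 4 at every stage to exclude local maxima of the dynamic programming objective. Steps 1–4 treat $n_u=1$.

**Step 1:** By compactness of $U^N$, there is an open neighborhood $O\subset\Omega$ of $\bar x$ with $C(x)\subset\Omega$ for all $x\in O$. Put $O_k=R_k(O)$. Two trajectories that meet at stage $k$ can be continued with the same inputs, so

$$
\operatorname{Pre}_k(\{y\})\subset\Omega\qquad\text{for all }y\in O_k. \tag{6}
$$

We show by backward induction that $J_k(y,\cdot)$ has exactly one local minimizer for every $y\in O_k$. This is trivial for $k=N$.

Suppose the claim holds at stage $k+1$, and call the minimizer $\tau(y)$. By compactness, it is the unique global minimizer, and hence $\tau$ is continuous on $O_{k+1}$. The function $W(y)=\min J_{k+1}(y,\cdot)$ is locally Lipschitz there, with local constants at most $P$. Define

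$$
Q_\xi(u)=r(u)+W(f(\xi,u)).
$$

**Step 2:** Fix $\xi\in O_k$. Suppose that an interior point $u$ of the interval $U$ is a local maximizer of $Q_\xi$, not necessarily strict. Put $y=f(\xi,u)\in O_{k+1}$.

By (6) and Lemma 4, some branch trajectory passes through $y$ at stage $k+1$. Let $\xi'$ and $v$ be its state and input at stage $k$, so that $f(\xi',v)=y$. Every tail of a strict local minimizer is a strict local minimizer of the corresponding tail problem. The inputs after $v$ therefore equal $\tau(y)$, and $(v,\tau(y))$ is a strict local minimizer of $J_k(\xi',\cdot)$.

For $w\in U$ close to $v$, the state $f(\xi',w)$ lies in the open set $O_{k+1}$, and $\tau(f(\xi',w))$ is close to $\tau(y)$. Consequently, $v$ is a strict local minimizer of $Q_{\xi'}$ on $U$.

**Step 3:** If $v=u$, invertibility gives $\xi'=\xi$. Then $u$ is both a local maximizer and a strict local minimizer of $Q_\xi$, which is impossible.

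Otherwise, let $d=u-v\ne0$. For small $s>0$, both $u+sd$ and $v+sd$ belong to $U$, and

$$
f(\xi,u+sd)=y+sG(y,u)d+o(s),\qquad f(\xi',v+sd)=y+sG(y,v)d+o(s).
$$

The values of $W$ at these two points differ by at most $s\gamma Pd^2+o(s)$. When $\gamma=0$ and $P=\infty$, this follows from local Lipschitz continuity of $W$. Therefore,

$$
0\ge\big[Q_\xi(u+sd)-Q_\xi(u)\big]-\big[Q_{\xi'}(v+sd)-Q_{\xi'}(v)\big]\ge s(\sigma-\gamma P)d^2+o(s).
$$

This contradicts $\beta>0$. Hence $Q_\xi$ has no interior local maximizer.

**Step 4:** A continuous function on an interval has a local maximizer strictly between any two local minimizers. Indeed, if its maximum between them is attained at one of them, the function is constant on an adjacent subinterval. Thus $Q_\xi$ has exactly one local minimizer.

Now let $(u,\mathbf w)$ be a local minimizer of $J_k(\xi,\cdot)$. The induction hypothesis gives $\mathbf w=\tau(f(\xi,u))$. Continuity of $\tau$ then makes $u$ a local minimizer of $Q_\xi$. So $(u,\mathbf w)$ is uniquely determined, which closes the induction. The case $k=0$ is the assertion.

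**Step 5:** For additive inputs with box bounds and separable cost, let $B_j$ be the columns of $B$. Split each time step into the scalar-input steps $x\mapsto a(x)+B_1u^{(1)}$ and $x\mapsto x+B_ju^{(j)}$, $j=2,\dots,n_u$, with zero intermediate state costs. This leaves $J$ and $C(\bar x)$ unchanged, and every new step has $\gamma=0$. Lemma 4 and Steps 1–4 do not use time invariance of $f$, $r$, or $U$, so they apply to the split problem. ∎

**Corollary 7.** *Suppose Assumptions 1 and 2 hold, together with the structural condition in (a) or (b) of Theorem 6.*

1. *Let the costs be given by (2), and let $\mathbf u^{\rm b}$ and $\bar x$ be as in that part of Theorem 6. If $\mathbf u^{\rm b}(\bar x)$ is feasible for the hard problem, then it is its unique global minimizer.*
2. *For $\Omega=\mathbb R^{n_x}$, the following are equivalent: (i) there is a branch of strict local minimizers on $\Omega$; (ii) problem (1) has exactly one local minimizer for every $x$; (iii) it has exactly one global minimizer for every $x$.*

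**Proof.** The first claim holds because the hard and soft objectives agree on feasible sequences. In the second, (i) implies (ii) by Theorem 6, and (ii) implies (iii) by compactness. Under (iii), the global minimizer is strict and depends continuously on $x$, which gives (i). ∎

Part (a) is the relevant case for active state constraints. For $C^2$ data, a Karush–Kuhn–Tucker (KKT) point satisfying the second-order sufficient condition is a strict local minimizer of the $\ell_1$-penalized problem for large $\rho$ [14]. In the setting of part (a), a branch of the hard problem is therefore globally optimal at $\bar x$ if it extends to a branch of strict local minimizers of the penalized problem on $\Omega\supset C(\bar x)$.

### 3.3 Global Optimality under a Hard Terminal Constraint

We now add the constraint $x_N\in X_{\rm T}$ to (1). The branch is then required only on the feasible set $F=\operatorname{Pre}_N(X_{\rm T})$. Let $D=\operatorname{Pre}_N(\operatorname{int}X_{\rm T})$, which is open, and let

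$$
\Sigma=\{(y,\mu)\in X_{\rm T}\times[0,\infty):\ \mu(V_{\rm T}(y)-\alpha_v)=0\}.
$$

A pair $(x,\mathbf u)$ is a *KKT pair with multiplier* $\mu$ if $(x_N,\mu)\in\Sigma$ and the pair is stationary when $q_N$ is replaced by $q_N+\mu V_{\rm T}$.

**Theorem 8** (Hard terminal constraint). *Suppose Assumption 1 holds, $G(y,u)$ is independent of $u$, and all $q_k$ are $C^1$. Let $V_{\rm T}$ be convex, $C^1$, and positive definite, and let $\alpha_v>0$. Let $\mathbf u^{\rm b}$ be a branch of feasible sequences on $F$ that consists of KKT points on $D$, with multipliers $\mu(x)$ locally bounded on $D$. Then $\mathbf u^{\rm b}(x)$ is the only KKT point for every $x\in D$ and a global minimizer for every $x\in F$.*

The multipliers may be nonunique and discontinuous.

**Proof.** We show that the KKT pairs over $D$ form a connected set in which the branch is both open and closed. We then deduce global optimality.

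**Step 1:** Given $(y,\mu)\in\Sigma$, set $x_N=y$ and $p_N=\nabla q_N(y)+\mu\nabla V_{\rm T}(y)$. Going backward, let $u_k$ be the unique minimizer of $r(u)+p_{k+1}^\top G(x_{k+1})u$ over $U$, put $x_k=h(x_{k+1},u_k)$, and apply the recursion in (3). This defines a continuous map

$$
\Gamma(y,\mu)=\big(x(y,\mu),\mathbf u(y,\mu)\big).
$$

By (4), $\Gamma(y,\mu)$ is the only KKT pair with terminal state $y$ and multiplier $\mu$.

Let $\Sigma^\circ=\{\zeta\in\Sigma:x(\zeta)\in D\}$. This set contains $\operatorname{int}X_{\rm T}\times\{0\}$. If $x=x(y,\mu)\notin D$, then $\mathbf u(y,\mu)$ minimizes $V_{\rm T}(\psi_N(x,\cdot))$ over $U^N$, with value $\alpha_v$. It is therefore stationary for this function as well, and every $\mu'\ge\mu$ is a multiplier of the same pair. Hence $(y,\mu')\notin\Sigma^\circ$ for all $\mu'\ge\mu$.

It follows that any $(y,\mu)\in\Sigma^\circ$ is joined within $\Sigma^\circ$ by line segments to $(y,0)$ and then to $(0,0)$. Thus $\Sigma^\circ$ is connected.

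**Step 2:** We construct a continuous map $\iota:\Sigma\to\mathbb R^{n_x}$ with

$$
\iota(\zeta)=\iota(\zeta')\iff\Gamma(\zeta)=\Gamma(\zeta'). \tag{7}
$$

Let $I_1,I_2,\dots$ list the compact subintervals of $[0,\infty)$ with rational endpoints, and set

$$
\theta(y,\mu)=\sum_{j\ge1}2^{-j}\operatorname{diam}\{\mathbf u(y,\min\{t,\mu\}):t\in I_j\},\qquad \iota(y,\mu)=(1+\theta(y,\mu))\,y.
$$

The series converges uniformly, so $\theta$ is continuous. Each term is nondecreasing in $\mu$ and vanishes at $\mu=0$.

Let $\mu<\mu'$. If $\mathbf u(y,\cdot)$ is constant on $[\mu,\mu']$, no term changes between $\mu$ and $\mu'$. Otherwise, it is nonconstant on some $I_j\subset(\mu,\mu')$, and that term increases strictly. Moreover, the multipliers of a given KKT pair form an interval, so constancy on $[\mu,\mu']$ is equivalent to $\Gamma(y,\mu)=\Gamma(y,\mu')$.

Finally, $X_{\rm T}$ is convex with the origin in its interior, and $\theta=0$ for interior $y$. Hence $\iota(y,\mu)$ determines both $y$ and $\theta(y,\mu)$. Since $\Gamma(y,\mu)$ also determines $y$, this proves (7).

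**Step 3:** For $x\in D$, put $\zeta^{\rm b}(x)=(\psi_N(x,\mathbf u^{\rm b}(x)),\mu(x))$ and $\chi=\iota\circ\zeta^{\rm b}$. Then $\Gamma(\zeta^{\rm b}(x))=(x,\mathbf u^{\rm b}(x))$, so $\chi$ is injective by (7).

If $x^j\to x$ in $D$, the sequence $\zeta^{\rm b}(x^j)$ is bounded. Each accumulation point $\zeta$ satisfies $\Gamma(\zeta)=(x,\mathbf u^{\rm b}(x))$, and thus $\iota(\zeta)=\chi(x)$. So $\chi$ is continuous, and $\chi(D)$ is open by invariance of domain.

By (7), the set of $\zeta\in\Sigma^\circ$ with $\mathbf u(\zeta)=\mathbf u^{\rm b}(x(\zeta))$ equals $\iota^{-1}(\chi(D))$. It is therefore open. It is also nonempty and, by continuity, closed in $\Sigma^\circ$. By Step 1, it is all of $\Sigma^\circ$, which proves uniqueness.

**Step 4:** A global minimizer is not known in advance to be a KKT point, so we perturb the initial state. Let $(\bar x,\bar{\mathbf u})$ be feasible with $\bar x\in D$. Let $(x^j,\mathbf u^j)$ minimize $J(x,\mathbf u)+j\|x-\bar x\|^2$ over the compact set of all feasible pairs. Then $x^j\to\bar x$ and $J(x^j,\mathbf u^j)\le J(\bar x,\bar{\mathbf u})$.

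When the terminal constraint is active, its gradient in $x$ is nonzero, because $\nabla V_{\rm T}\neq0$ on $\partial X_{\rm T}$ and $\psi_N(\cdot,\mathbf u)$ is a diffeomorphism. The multiplier rule therefore holds in normal form, and its $\mathbf u$-component says that $(x^j,\mathbf u^j)$ is a KKT pair. For large $j$, we have $x^j\in D$ and hence $\mathbf u^j=\mathbf u^{\rm b}(x^j)$. Passing to the limit gives

$$
J(\bar x,\mathbf u^{\rm b}(\bar x))\le J(\bar x,\bar{\mathbf u}).
$$

If $\bar x\in F\setminus D$, apply this inequality at the state that $\bar{\mathbf u}$ steers to $t\,\psi_N(\bar x,\bar{\mathbf u})$, where $0<t<1$. That state lies in $D$ and tends to $\bar x$ as $t\uparrow1$. ∎

### 3.4 Approximation Error Bounds

We return to (1). A finite dataset cannot establish continuity, but Lemma 4 applies to any continuous interpolant of the data.

Let $\Omega$ be bounded, $P<\infty$, and $f\in C^2$. Let $q_k,r\ge0$, with $\nabla q_k$ locally Lipschitz. Fix a closed ball $Y$ containing $R_k(\Omega)$ for $k=0,\dots,N$. On $Y\times U$, let $L_{f,x}$ and $L_{f,u}$ be Lipschitz constants of $f$. Let $M$ bound $\|A\|$, $\|G\|$, and the Lipschitz constants of $h,A,G,\nabla q_k$ with respect to $\|y-y'\|+\|u-u'\|$. Starting from $\lambda^x_N=1$ and $\lambda^p_N=M$, define

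$$
\lambda^u_k=\frac{M(\lambda^p_{k+1}+P\lambda^x_{k+1})}{\beta},\qquad
\lambda^x_k=M(\lambda^x_{k+1}+\lambda^u_k),\qquad
\lambda^p_k=(M+P)\lambda^x_k+M\lambda^p_{k+1}.
$$

**Theorem 9** (Error relative to the global law). *Suppose these conditions and Assumptions 1 and 2 hold. Let $c>0$ be such that $K=\operatorname{Pre}_N(\{q_N\le c\})\subset\Omega$. Let $(x^i,\mathbf u^i)$ be finitely many stationary pairs with $x^i\in\Omega$, such that every point of $K$ has distance less than $\eta$ from some $x^i$. Put*

$$
\omega=\max\{\|u^i_k-u^j_k\|:\ k<N,\ \|x^i-x^j\|<2\eta\},\qquad
\Delta=L_{f,x}^N\eta+L_{f,u}\,\omega\sum_{k<N}L_{f,x}^k .
$$

*Let $\kappa_{\rm NN}$ be $L_{\rm NN}$-Lipschitz on $\Omega$, with $\|\kappa_{\rm NN}(x^i)-u^i_0\|\le\epsilon_{\mathcal D}$ for all $i$. Then, whenever $V(x)\le c$, every global minimizer $\mathbf u^*$ at $x$ satisfies*

$$
\|\kappa_{\rm NN}(x)-u^*_0\|\le\epsilon_{\mathcal D}+(\lambda^u_0+L_{\rm NN}\lambda^x_0)\,\Delta. \tag{8}
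$$

**Proof.** We find a sample whose terminal state is close to that of $\mathbf u^*$ and propagate the difference backward.

**Step 1:** On $K$, let $\mathbf w(\xi)$ be the convex combination of the $\mathbf u^i$ with weights proportional to $\max\{\eta-\|\xi-x^i\|,0\}$. This is a branch. The terminal state $z$ of $(x,\mathbf u^*)$ satisfies $q_N(z)\le c$, so $x\in K$, and Lemma 4 gives $\xi\in K$ with $\psi_N(\xi,\mathbf w(\xi))=z$.

Choose $i$ with positive weight at $\xi$. Then $\|\xi-x^i\|<\eta$, and $\|w_k(\xi)-u^i_k\|\le\omega$ for all $k$. Forward propagation gives $\|z-\psi_N(x^i,\mathbf u^i)\|\le\Delta$.

**Step 2:** Both $(x,\mathbf u^*)$ and $(x^i,\mathbf u^i)$ are stationary and start in $\Omega$, so they satisfy (5). Suppose their states and costates at stage $k+1$ differ by at most $\lambda^x_{k+1}\Delta$ and $\lambda^p_{k+1}\Delta$, as is the case at stage $N$. By (5), their inputs at stage $k$ differ by at most $\lambda^u_k\Delta$. The values of $h$ and $A$ then differ by at most $\lambda^x_k\Delta$, and (3) gives the costate bound $\lambda^p_k\Delta$.

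By induction, $\|x-x^i\|\le\lambda^x_0\Delta$ and $\|u^*_0-u^i_0\|\le\lambda^u_0\Delta$. The triangle inequality yields (8). ∎

In (8), the measured quantity $\omega$ takes the place of the Lipschitz constant of the MPC law in [5]. No constraint qualification, strict complementarity, or second-order condition is needed.

### 3.5 Constraint Satisfaction and Stability Guarantees

Smooth penalties can still enforce hard constraints in closed loop. We show this by adapting the shifting argument of [2]; see [15] for soft-constrained linear MPC.

Let $\mathcal X$ and $\mathcal U\supset U\oplus\mathbb B(\epsilon)$ be the compact convex constraint sets of the plant. Let $q,r,V_{\rm T}$ be $C^2$ and positive definite, with $V_{\rm T}$ convex. In this subsection, $L=L_{f,x}$, $L_{f,u}$, $L_q$, and $L_v$ are Lipschitz constants of $f$, $q$, and $V_{\rm T}$ on $\mathcal X\times\mathcal U$. Given a margin $\delta>0$ and a noise bound $\epsilon_\nu\ge0$, put

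$$
\bar w=L_{f,u}\epsilon+\epsilon_\nu,\qquad
X_k=\mathcal X\ominus\mathbb B\Big(\delta+\bar w\sum_{j<k}L^j\Big),\qquad
L_J=L_q\sum_{k<N-1}L^k+L_vL^{N-1}.
$$

Use (2) with the squared distances to $X_k$ and $X_{\rm T}$ as penalties. These have Lipschitz gradients because the sets are convex. Let $c=\rho\delta^2$ and $S=\{V\le c\}$.

**Theorem 10** (Closed-loop guarantees). *Suppose that*

- *(i) the hypotheses of Theorem 9 hold, and the right-hand side of (8) is at most $\epsilon$;*
- *(ii) there are a set $\Phi$ with $X_{\rm T}\oplus\mathbb B(\delta+L^{N-1}\bar w)\subset\Phi\subset X_{N-1}$ and a map $\kappa_{\rm T}:\Phi\to U$ such that, on $\Phi$, $f(x,\kappa_{\rm T}(x))\in X_{\rm T}$ and $V_{\rm T}(f(x,\kappa_{\rm T}(x)))\le V_{\rm T}(x)-q(x)-r(\kappa_{\rm T}(x))$;*
- *(iii) $V(x)\le c-L_J\bar w$ for all $x\in\mathcal X$ with $q(x)\le L_J\bar w$.*

*Then $S\subset\mathcal X$, $\kappa_{\rm NN}(S)\subset\mathcal U$, and $S$ is invariant under $x^+=f(x,\kappa_{\rm NN}(x))+\nu$ for all $\|\nu\|\le\epsilon_\nu$. The origin is input-to-state stable on $S$ with respect to $w=x^+-f(x,u_0^*)$, and $\|w\|\le\bar w$.*

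**Proof.** Let $x\in S$, with optimal states $x_k$. Each weighted penalty is at most $c$, so $x_k$ is within $\delta$ of its constraint set. In particular, $x\in\mathcal X$. Condition (i) gives $\kappa_{\rm NN}(x)\in\mathcal U$ and $\|w\|\le\bar w$.

Apply $u^*_1,\dots,u^*_{N-1}$ from $x'_0=x^+=x_1+w$. Inductively, $\|x'_k-x_{k+1}\|\le L^k\|w\|$ and $x'_k\in\mathcal X$ for $k<N$, and $x'_{N-1}\in\Phi$. Append $\kappa_{\rm T}(x'_{N-1})$, so that the last two penalties vanish.

For $k<N-1$, the inclusion $X_{k+1}\oplus\mathbb B(L^k\bar w)\subset X_k$ gives $\operatorname{dist}(x'_k,X_k)\le\operatorname{dist}(x_{k+1},X_{k+1})$. Comparing the remaining terms and using (ii), we obtain

$$
V(x^+)\le V(x)-q(x)+L_J\|w\|. \tag{9}
$$

If $q(x)\ge L_J\bar w$, this gives $x^+\in S$ directly. Otherwise, it does so by (iii).

Finally, $V$ is continuous, $V\ge q$, and $V\le V_{\rm T}$ on $\Phi$ by (ii). Hence (9) makes $V$ an input-to-state Lyapunov function on the compact invariant set $S$, which implies input-to-state stability [16]. ∎

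Since $V\le V_{\rm T}$ near the origin, condition (iii) holds for sufficiently small $\bar w$.

### 3.6 Procedure for Certification from Local Solutions

**Algorithm 1** (Certification of a neural controller).

1. **Design** the soft-constrained MPC of Section 3.5.
2. **Choose** $\Omega\supset K$, bound $\gamma$, $P$, and $M$, and check $\gamma P<\sigma$.
3. **Solve** (1) to stationarity on an $\eta$-cover of $K$, storing the full input sequences.
4. **Train** $\kappa_{\rm NN}$ on the first inputs, and evaluate $\epsilon_{\mathcal D}$, $L_{\rm NN}$, and $\omega$.
5. **Accept** the network if the right-hand side of (8) is at most $\epsilon$. Otherwise, reduce $\eta$ or retrain.

If the solver follows a branch on the closure of $\Omega$, uniform continuity gives $\omega\to0$ as $\eta\to0$. Any fixed Lipschitz network whose uniform error against the first input of that branch is below $\epsilon$ is then eventually accepted. The branch need not be Lipschitz.

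**Remark 11.** The constants in (8) generally grow exponentially in $N$, and $K$ can be much larger than the feasible set of the hard problem. The bound assumes exactly stationary samples, and we have not evaluated it numerically.

## 4 Examples

Three scalar examples mark the limits of the results.

### 4.1 A Regular Branch That Does Not Stabilize

Let $N=1$, $\mathcal X=[-4,4]$, $\mathcal U=[-2,2]$, $\alpha_v=9$, and

$$
f(x,u)=\frac{a(x)}{1+9u^4},\qquad a(x)=\frac{x}{10}+2\tanh(x^3),\qquad q(x)+r(u)=\frac{x^2+u^2}{10},\qquad V_{\rm T}(x)=x^2 .
$$

Since $|a|\le2.4$ on $\mathcal X$, the terminal constraint is never active. Moreover, $|a(x)|\le0.6|x|$ for $|x|\le\frac12$, and $|a(x)|\le2.1|x|$ everywhere. The controller with $\kappa_{\rm T}=0$ for $|x|\le\frac12$ and $\kappa_{\rm T}=1$ otherwise therefore satisfies the terminal decrease condition on $\mathcal X=\{V_{\rm T}\le16\}$. For small error and noise bounds, the design assumptions of [5] hold, as does Assumption 1.

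At $u=0$, we have $\partial_uJ=0$ and $\partial_u^2J=1/5$, and no constraint involving $u$ is active. Thus $u\equiv0$ is a branch of nondegenerate local minimizers, which the zero network reproduces exactly.

However, $a([2,2.5])\subset[2.19,2.25]$. The interval $[2,2.5]$ is consequently invariant for every noise sequence bounded by $0.1$, including the zero sequence. The origin is not input-to-state stable on the feasible set, so a fixed branch alone does not justify the guarantees in [5].

### 4.2 Optimality of the Twist Constant

Let $N=1$, $U=[-1,2]$, $f(x,u)=x-\gamma u^2/2$, $r(u)=\sigma u^2/2$, $q_0=0$, and $q_1(y)=Py$. Assumption 1 and parts (i) and (ii) of Assumption 2 hold with these constants, and

$$
J(x,u)=Px+\tfrac12(\sigma-\gamma P)u^2 .
$$

Whenever $\gamma P>\sigma$, the constant branch $u\equiv-1$ consists of strict local minimizers, while $u=2$ has lower cost. For $\gamma P=\sigma$, every input is stationary, so the uniqueness in Theorem 6(b) fails.

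### 4.3 A Hard State Constraint

Let $f(x,u)=x+u$, $N=2$, $U=[-10,10]$, $r(u)=u^2$, $q_0=q_1=0$, and $q_2(y)=\min\{y^2,(y-3)^2+1\}$. Impose $|x_1|\le2$, so that the feasible set is $[-12,12]$.

Replacing $q_2$ by $y^2$ gives a strictly convex problem. In its solution, $x_1$ is the projection of $2x_0/3$ onto $[-2,2]$, and $x_2=x_1/2$. Since $q_2(y)=y^2$ for $y<5/3$, this is a branch of strict local minimizers of the original problem on the whole feasible set.

At $x_0=3$, the branch has cost $3$, whereas the feasible inputs $(-1,\frac12)$ have cost $5/2$. Smoothing $q_2$ near $5/3$ and adding the inactive terminal constraint $|x_2|\le20$ changes none of this. Theorem 8 therefore does not extend to hard state constraints.

## 5 Conclusion

A continuous branch of local MPC solutions need not stabilize the plant. For the invertible systems covered by Theorems 6 and 8, however, continuity on the stated domains forces the branch to be globally optimal. In the smooth soft-constrained case, the same fixed-point argument turns the input sequences returned by a local solver into a deterministic certificate against the global law.

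We have not settled nonsmooth state costs with several inputs beyond the additive case with box bounds and separable cost. Finite certificates for exact penalties, and constants with milder dependence on the horizon, also remain open.

## References

[1] P. O. M. Scokaert, D. Q. Mayne, J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Automat. Control* 44, 1999.

[2] D. Limón Marruedo, T. Álamo, E. F. Camacho. Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties. *Proc. IEEE CDC*, 2002.

[3] M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer. Learning an approximate model predictive controller with guarantees. *IEEE Control Syst. Lett.* 2, 2018.

[4] A. Tokmak, C. Fiedler, M. N. Zeilinger, S. Trimpe, J. Köhler. Automatic nonlinear MPC approximation with closed-loop guarantees. *IEEE Trans. Automat. Control*, 2025.

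[5] H. Alsmeier, M. Pfefferkorn, R. Findeisen. Certified neural approximation of robust nonlinear model predictive control. arXiv:2610.29559, 2026.

[6] I. M. Gelfand, S. V. Fomin. *Calculus of Variations*. Prentice-Hall, 1963.

[7] R. Amir. A characterization of globally optimal paths in the non-classical growth model. Cowles Foundation Discussion Paper, 1985.

[8] J. M. Borwein. Proximality and Chebyshev sets. *Optim. Lett.* 1, 2007.

[9] Y. Balasko. *The Equilibrium Manifold*. MIT Press, 2009.

[10] J. Kim, Y. Ding, Y. Bi, J. Lavaei. The landscape of deterministic and stochastic optimal control problems: One-shot optimization versus dynamic programming. arXiv:2409.00655, 2024.

[11] Abhijeet, M. N. G. Mohamed, A. Sharma, S. Chakravorty. Convexity in optimal control problems. arXiv:2404.08621, 2024.

[12] A. A. Wang, K. Margellos, M. Cannon. Stability certification for approximate nonlinear model predictive control. arXiv:2611.18401, 2026.

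[13] D. Izzo, E. Öztürk. Real-time guidance for low-thrust transfers using deep neural networks. *J. Guid. Control Dyn.* 44, 2021.

[14] S.-P. Han, O. L. Mangasarian. Exact penalty functions in nonlinear programming. *Math. Program.* 17, 1979.

[15] M. N. Zeilinger, M. Morari, C. N. Jones. Soft constrained model predictive control with robust stability guarantees. *IEEE Trans. Automat. Control* 59, 2014.

[16] Z.-P. Jiang, Y. Wang. Input-to-state stability for discrete-time nonlinear systems. *Automatica* 37, 2001.
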